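# When Is the Winner's Curse Conservative in Mendelian Randomization? LD Clumping, Matroids and Best-Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-sample Mendelian randomization (MR), the winner's curse is usually said to pull the inverse variance weighted (IVW) estimate toward zero. We ask which rules for choosing instruments make this true under arbitrary linkage disequilibrium (LD). Among deterministic rules that use only the ordered list of significant variants, the answer is exactly the greedy algorithms of matroids. Standard LD clumping is not one of them unless its LD graph is a disjoint union of cliques. With valid instruments and independent samples, clumping can inflate the causal effect or reverse its sign, by a worst-case factor of order $\sqrt{\log m}$ for $m$ variants. A best-subset version of clumping restores the guarantee. It also yields a finite-sample lower confidence bound for the magnitude of the effect, with no bias correction and no condition on instrument strength. Finally, we show that the rerandomized IVW estimator can overshoot if pruning follows selection, and that association estimates cannot be made unbiased after such pruning without knowledge of LD.

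## 1 Introduction

### 1.1 Motivation

Ma, Wang and Wu (2023), hereafter MWW, explain how selecting independent single nucleotide polymorphisms (SNPs) by their exposure $z$-scores makes the IVW estimator too small in magnitude. Their rerandomized IVW (RIVW) estimator removes this bias. They also remark that p-value clumping of correlated SNPs causes a selection bias of another kind. To avoid it they propose sigma-based pruning, which gives priority to SNPs with small standard errors.

This remark leaves open which way the second bias points. The direction matters, because an uncorrected two-sample estimate is commonly read as an understatement of the effect. We therefore ask: *for which selection rules does the winner's curse always shrink the IVW estimate toward zero?*

### 1.2 Our contributions

On the theoretical side, we answer this question for rules based on the ranking of p-values, a class that contains thresholding, clumping and sigma-based pruning. Such a rule is conservative if and only if its inclusion probabilities are the increments of a submodular function (Theorem 3). For clumping itself, we identify the LD graphs on which it is safe and find the order of its worst distortion (Theorem 4).

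On the methodological side, we replace the greedy pass in clumping by an exact maximization. The resulting IVW estimator is conservative (Theorem 1) and supports a finite-sample confidence bound (Theorem 2). If the guarantee must also survive misreported standard errors, rules of this form are the only deterministic rules based on p-values that have it (Theorem 5).

On the practical side, we show that the two steps of MWW do not commute. Pruning first is harmless. If rerandomized selection comes first, a single perfect proxy can inflate RIVW by 6.4% at the default tuning (Proposition 1). No LD-free correction of the association estimates can repair this (Proposition 2).

### 1.3 Existing literature

Attenuation of split-sample instrumental variable estimators goes back to Angrist and Krueger (1995). In MR, selection bias has been analyzed for independent SNPs (Ye, Shao and Kang, 2021; MWW; Mounier and Kutalik, 2023) and examined empirically (Jiang et al., 2023). Corrections for correlated SNPs take the correlations as known (Robertson, Prevost and Bowden, 2016). Recent extensions of RIVW assume independent SNPs and use sigma-based pruning in their applications (Su et al., 2025; Liu et al., 2026). We know of no earlier result that determines the direction of the bias under general LD.

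Three outside ideas enter our arguments. First, the absence of overshoot is a statement that certain degrees of freedom are nonnegative. For best-subset regression with isotropic noise, this is known in a stronger form (Mikkelsen and Hansen, 2018; Tibshirani and Rosset, 2019). Second, Theorem 2 builds on the observation that an upper confidence bound for a selected maximum needs no adjustment (Dudewicz and Tong, 1971; Benjamini, Hechtlinger and Stark, 2019). Third, we use the greedy theorem of Edmonds (1970) and a theorem of Saks and Yu (2005) on truthful auctions. Both are stated where they are needed.

### 1.4 Two-sample MR with correlated summary data

Let $V=\{1,\dots,m\}$ index the SNPs before any pruning. Write $X_j=\hat\gamma_j/\sigma_{X_j}$ and $Y_j=\hat\Gamma_j/\sigma_{X_j}$ for the exposure and outcome associations, both divided by the exposure standard error. We take $\sigma_{Y_j}/\sigma_{X_j}$ to be constant in $j$, as in the main simulations of MWW. Section 5.1 relaxes this.

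**Assumption 1 (Measurement error model with LD).** $X=\gamma+\varepsilon$ and $Y=\beta\gamma+e$. Here $\gamma\in\mathbb R^m$ is fixed, and $\varepsilon\sim\mathcal N(0,\Sigma)$ for a positive definite correlation matrix $\Sigma$. The vector $e$ is independent of $\varepsilon$, with mean zero and finite second moments.

Balanced pleiotropy can be included in $e$. A *selection rule* returns a set $S\subset V$ from $X$ and possibly from independent random numbers. Put $\pi_j(x)=\mathbb P(j\in S\mid X=x)$. The IVW estimator and the two expectations that govern it are

$$
\hat\beta=\frac{\sum_{j\in S}X_jY_j}{\sum_{j\in S}X_j^2},\qquad
\mathsf N=\mathbb E\sum_{j\in S}\gamma_jX_j,\qquad
\mathsf D=\mathbb E\sum_{j\in S}X_j^2 .
$$

Suppose $\mathsf D>0$ and the genome consists of many independent copies of this locus. By the law of large numbers, $\hat\beta$ converges to $\beta\mathsf R$, where $\mathsf R=\mathsf N/\mathsf D$.

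**Definition.** A rule is *conservative* if $0\le\mathsf N\le\mathsf D$ for all $\gamma$ and $\Sigma$. We call $\mathsf N>\mathsf D$ *overshoot* and $\mathsf N<0$ *sign reversal*.

Both $\mathsf N$ and $\mathsf D$ add over loci, so the inequalities carry over to a genome of dissimilar loci.

## 2 Winner's curse after pruning

Fix a cutoff $\lambda>0$ and list the significant SNPs in order:

$$|X_{j_1}|>\dots>|X_{j_k}|>\lambda .$$

A *rank rule* returns a subset of these SNPs, possibly at random, using the data only through the ordered list $(j_1,\dots,j_k)$. It may use any fixed side information, such as positions, standard errors or a graph of linked SNPs.

*Clumping* runs down the list and keeps each SNP that is not linked to one already kept. *Sigma-based pruning of the significant SNPs* does the same in the order of their standard errors. Both are rank rules.

The bias is determined by

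$$
\mathsf D-\mathsf N=\sum_j\gamma_j\,\mathbb E[\varepsilon_j\pi_j(X)]+\mathbb E\sum_{j\in S}\varepsilon_j^2. \tag{1}
$$

The last term is measurement error bias and lies in $[0,m]$. The first is the effect of selection, and pruning can make it negative.

To see how, take two linked SNPs with correlation $\rho>0$, where SNP 1 has the smaller standard error. Let $\gamma_1=\lambda$ and $\gamma_2=M\to\infty$. Sigma-based pruning keeps SNP 2 essentially when SNP 1 misses the cutoff. Writing $\phi$ for the standard normal density,

$$
\mathsf D-\mathsf N=M\,\mathbb E[\varepsilon_2;\,|X_1|\le\lambda]+O(1)=-M\rho\{\phi(0)-\phi(2\lambda)\}+O(1)<0 .
$$

SNP 2 is used only when its neighbor was unlucky, and it shares that bad luck. Its association is understated, so the causal effect is overstated.

## 3 Best-subset IVW estimator

**Step 1 (Admissible lists).** Before looking at $X$, fix a family $\mathcal I$ of subsets of $V$ and costs $c(I)\in\mathbb R$. The default family consists of all sets with no linked pair, and the default cost is $c(I)=\lambda^2|I|$.

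**Step 2 (Best-subset selection).** Breaking ties in a fixed order, choose

$$
S\in\arg\max_{I\in\mathcal I}\Big\{\sum_{j\in I}X_j^2-c(I)\Big\}, \tag{2}
$$

and compute the ordinary IVW estimator $\hat\beta$ on $S$.

We call any rule of the form (2) a *best-subset rule*. Under the defaults it keeps only significant SNPs, and in the absence of links it is the usual thresholding rule. Clumping is the greedy approximation to the same problem.

For a general graph, (2) is a maximum weight independent set problem among the significant SNPs. When links are defined by a distance window, it is easy to solve. Number the SNPs by position, and let $i^*$ be the last SNP before $i$ that is not linked to it, with $i^*=0$ if there is none. The optimal values then satisfy $F_0=0$ and $F_i=\max\{F_{i-1},\,X_i^2-\lambda^2+F_{i^*}\}$.

**Step 3 (Lower confidence bound).** Let $Q=\|X_S\|$, let $v>0$ be the variance of $e_j$, and let $z=\Phi^{-1}(1-\alpha/2)$. If $S=\emptyset$ or $Q|\hat\beta|\le z\sqrt v$, set $L=0$. Otherwise let $L$ be the unique positive solution of

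$$Q(|\hat\beta|-L)=z\sqrt{v+L^2}.$$

This is the inner endpoint of a Fieller-type interval computed as if no selection had taken place. It is positive exactly when the usual IVW test rejects $\beta=0$.

## 4 Theoretical investigations

All proofs are in the Supplementary Material at the end of the paper.

### 4.1 Notation and assumptions

We write $A+j$ for $A\cup\{j\}$ and $\bar\Phi=1-\Phi$. A set function $f$ is *submodular* if

$$f(A+j)-f(A)\ge f(A+k+j)-f(A+k)\qquad\text{for all distinct } j,k\notin A .$$

The rank functions of *matroids* are the submodular functions with $f(\emptyset)=0$ and all increments in $\{0,1\}$. The *greedy algorithm* of a matroid runs down the list and keeps each SNP that raises the rank. Examples are keeping every significant SNP, keeping the top $k$, and keeping the top SNP in each of several fixed blocks.

Only the finite-sample bound needs the next condition.

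**Assumption 2 (Admissible lists are uncorrelated).** For each $I\in\mathcal I$, the coordinates of $\varepsilon_I$ are independent, and those of $e_I$ are independent $\mathcal N(0,v)$.

This is the usual idealization of a pruned list. It places no restriction on the correlation between linked SNPs.

### 4.2 Properties of best-subset selection

**Theorem 1 (Conservativeness).** *Every best-subset rule satisfies $0\le\mathsf N\le\mathsf D$. This remains true whenever $\varepsilon$ has finite second moments and the same law as $-\varepsilon$.*

The reason is that the map $x\mapsto(x_j1\{j\in S(x)\})_j$ is monotone. Theorem 1 concerns expectations, and the next result gives a guarantee for a single data set.

**Theorem 2 (Finite-sample validity).** *Under Assumptions 1 and 2, every best-subset rule satisfies, for each $s\in\{-1,1\}$ and $t\in\mathbb R$,*

$$
\mathbb P\Big(S\ne\emptyset,\ \ Q(s\hat\beta-|\beta|)>t\sqrt{v+\beta^2}\Big)\le\bar\Phi(t).
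$$

*In particular, $\mathbb P(L\le|\beta|)\ge1-\alpha$.*

The number of SNPs and their strengths are arbitrary, and $\Sigma$ need not be known. Taking $t=0$ shows that, for $\beta>0$, the estimator exceeds $\beta$ with probability at most one half.

### 4.3 Characterization of conservative rules

Our main result describes all conservative rank rules.

**Theorem 3 (Conservative rank rules).** *Fix $m$ and $\lambda>0$. A rank rule is conservative if and only if there is a submodular function $f$ with $f(\emptyset)=0$ such that, on every list $(j_1,\dots,j_k)$,*

$$
\pi_{j_i}=f(\{j_1,\dots,j_i\})-f(\{j_1,\dots,j_{i-1}\}),\qquad i=1,\dots,k. \tag{3}
$$

*A deterministic rank rule is conservative if and only if it is the greedy algorithm of a matroid.*

The two halves of the definition play different roles. Excluding overshoot forces the fate of a SNP to depend only on the *set* of SNPs that outrank it. Sigma-based pruning violates this, because a less significant SNP can remove a more significant one. Clumping violates it because the order of the leading SNPs matters. Excluding sign reversal then forces any two SNPs to displace each other equally.

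**Corollary 1.** *Suppose a conservative deterministic rank rule never keeps two linked SNPs, and keeps any SNP that is the only significant one. Then it keeps at most one SNP from each connected component of the graph of links.*

With sliding windows, a component can be an entire chromosome. A useful repair of clumping must therefore either fix blocks in advance or use the sizes of the $z$-scores, as (2) does.

### 4.4 Properties of LD clumping

Theorem 3 lets $\Sigma$ vary while the rule stays fixed. One might hope that clumping is safe when its graph is computed from the true LD. Fix $r\in(0,1)$, and let the *LD graph* of $\Sigma$ link $j$ and $k$ when $|\Sigma_{jk}|>r$.

**Theorem 4 (Clumping with the correct graph).** *Fix $\lambda>0$ and $r\in(0,1)$, and clump with the LD graph of $\Sigma$.*

*(i) For a graph $H$, we have $0\le\mathsf R\le1$ for all $\gamma$ and all $\Sigma$ with LD graph $H$ if and only if $H$ is a disjoint union of cliques. Every other graph admits overshoot.*

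*(ii) Three SNPs suffice for sign reversal. They also suffice for overshoot with a single causal variant, that is, with $\gamma$ proportional to a column of $\Sigma$. If $r<0.7$, overshoot occurs with three SNPs even when the selected SNPs are exactly uncorrelated.*

*(iii) For all $\gamma$ and $\Sigma$,*

$$|\mathsf R|\le1+\lambda^{-1}\sqrt{2\log(2em)}.$$

*Conversely, there is $c_0=c_0(\lambda,r)>0$ such that, for all large $m$, $\mathsf R$ takes every value in $[-c_0\sqrt{\log m},\,c_0\sqrt{\log m}]$.*

Part (iii) shows that any real multiple of $\beta$ can be the limit of the clumped IVW estimator. Part (ii) shows that Theorem 2 fails for clumping under the same assumptions. Over many copies of its last example, with $\beta\neq0$, we have $Q\to\infty$ and $|\hat\beta|\to\mathsf R|\beta|>|\beta|$. The coverage of $L$ therefore tends to zero.

## 5 Extensions

### 5.1 General rules and unreliable standard errors

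Theorem 1 does not require $\Sigma$ to have unit diagonal, so it survives misreported standard errors. It also covers unequal ratios $\sigma_{Y_j}/\sigma_{X_j}$. In that case, apply it to the coordinates $\hat\gamma_j/\sigma_{Y_j}$ and maximize $\sum_{j\in I}(\hat\gamma_j^2-\lambda^2\sigma_{X_j}^2)/\sigma_{Y_j}^2$.

This robustness characterizes best-subset selection among all deterministic rules based on p-values.

**Theorem 5 (General converse).** *Let $S$ be a measurable function of $(|X_1|,\dots,|X_m|)$. Then $\mathsf N\le\mathsf D$ for all $\gamma$ and all positive definite covariance matrices $\Sigma$ if and only if $S$ agrees almost everywhere with a maximizer in (2), for some $\mathcal I$ and $c$.*

### 5.2 Rerandomization followed by pruning

MWW select SNP $j$ when $|X_j+Z_j|>\lambda$, with independent $Z_j\sim\mathcal N(0,\eta^2)$. Put

$$\omega(x)=\Phi\Big(\frac{x-\lambda}{\eta}\Big)+\Phi\Big(\frac{-x-\lambda}{\eta}\Big),\qquad \mathcal Th(x)=xh(x)-h'(x).$$

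In this notation their Rao–Blackwellized estimate is $\mathcal T\omega/\omega$, and their estimator is

$$
\hat\beta_{\mathtt{RIVW}}=\frac{\sum_{j\in S}Y_j\,(\mathcal T\omega/\omega)(X_j)}{\sum_{j\in S}(\mathcal T^2\omega/\omega)(X_j)} .
$$

Their theory applies when pruning is done first, on all SNPs. Pruning only the selected SNPs retains many more signals, but it changes the limit.

**Proposition 1.** *Let each locus consist of two SNPs in perfect LD, so that $X_1=X_2\sim\mathcal N(\gamma,1)$. Apply rerandomized selection, and keep exactly one SNP whenever at least one is selected. Over independent copies of the locus, $\hat\beta_{\mathtt{RIVW}}\to\beta\mathsf N'/\mathsf D'$ provided $\mathsf D'\neq0$, where*

$$
\mathsf N'=\gamma^2\,\mathbb E[\omega(2-\omega)]-\gamma\,\mathbb E[\omega\omega'],\qquad
\mathsf N'-\mathsf D'=\gamma\,\mathbb E[\omega\omega']+\mathbb E[\omega\omega''],
$$

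*and the functions are evaluated at $X_1$. For $\eta=0.5$ and $\gamma=\lambda=4.06$, the limit is $1.064\,\beta$ to three decimals.*

A different correction formula cannot restore unbiased association estimates unless it uses the LD.

**Proposition 2.** *Fix a selection rule and a SNP $j$. Suppose an integrable estimator $\tilde\gamma_j$, computed from $X$ and independent random numbers, satisfies $\mathbb E[(\tilde\gamma_j-\gamma_j)1\{j\in S\}]=0$ for all $\gamma$ and for all $\Sigma$ in a nonempty open set of correlation matrices. Then $\pi_j(x)$ is almost everywhere a function of $x_j$ alone.*

Suppose this holds for each of $m$ mutually linked SNPs, of which at most one is kept. Then $\sum_j\operatorname{ess\,sup}\pi_j\le1$. Some SNP is therefore kept with probability at most $1/m$, however strong it is. Best-subset selection avoids this loss, at the price of a bias of known direction.

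## 6 Closing remarks

Whether the winner's curse is conservative depends on the selection rule. It is conservative for matroid and best-subset rules, and it need not be for clumping or for sigma-based pruning of the significant SNPs.

Our negative results are worst-case statements. The distortions in the three-SNP examples are small, and the large distortions in Theorem 4(iii) need very large loci. We have not run simulations or analyzed data, and we make no claim about any published estimate. Measuring how far clumping departs from best-subset selection under human LD is a natural next step.

## Supplementary Material: Proofs

Write $\mathsf B=\mathsf D-\mathsf N$. If $\xi$ and $W$ are centered and jointly normal with $\operatorname{Var}W=1$, then

$$
\mathbb E[\xi;W>t]=-\mathbb E[\xi;W<t]=\operatorname{Cov}(\xi,W)\,\phi(t). \tag{4}
$$

Several constructions have means that grow linearly in a parameter $M\to\infty$. The orderings asserted there fail with probability exponentially small in $M^2$. By the Cauchy–Schwarz inequality, this changes our expectations by $o(1)$.

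### S.1 Proof of Theorem 1

We prove a slightly more general statement.

**Lemma 1.** *Suppose $\pi(x)$ depends only on $(|x_j|)_j$ and maximizes $\sum_js_jx_j^2-c(s)$ over $s$ in a fixed subset of $[0,1]^m$. If $\varepsilon$ is symmetric with finite second moments, then $0\le\mathsf N\le\mathsf D$.*

*Proof.* Let $g_j(x)=x_j\pi_j(x)$. Direct expansion gives

$$
2\langle g(x)-g(y),x-y\rangle=\sum_j\{\pi_j(x)-\pi_j(y)\}(x_j^2-y_j^2)+\sum_j\{\pi_j(x)+\pi_j(y)\}(x_j-y_j)^2. \tag{5}
$$

Adding the optimality inequalities at $x$ and at $y$ shows that the first sum is nonnegative. Hence $g$ is monotone, meaning that (5) is nonnegative. Since $\mathbb E\varepsilon=0$,

$$\mathsf B=\mathbb E\langle g(\gamma+\varepsilon)-g(\gamma),\varepsilon\rangle\ge0 .$$

Since $g$ is odd and $\varepsilon$ is symmetric, $\mathbb Eg(\varepsilon-\gamma)=-\mathbb Eg(\varepsilon+\gamma)$. Therefore

$$\mathsf N=\tfrac12\,\mathbb E\langle g(\varepsilon+\gamma)-g(\varepsilon-\gamma),\gamma\rangle\ge0 .\qquad\square$$

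Theorem 1 is the case in which $s$ ranges over the indicator vectors of the sets in $\mathcal I$.

### S.2 Proof of Theorem 2

Let $W=\|X_S\|-\|\gamma_S\|$. We first show that

$$
\mathbb P(S\neq\emptyset,\ W\le u)\le\Phi(u)\qquad\text{for all }u\in\mathbb R. \tag{6}
$$

Let $\mathcal I_u$ consist of the nonempty $I\in\mathcal I$ with $\|\gamma_I\|+u\ge0$. On the event in (6) we have $S\in\mathcal I_u$, so we may assume $\mathcal I_u\ne\emptyset$. Let $J$ maximize $(\|\gamma_I\|+u)^2-c(I)$ over $\mathcal I_u$. The set $J$ is not random. On the event in (6),

$$
\|X_J\|^2-c(J)\le\|X_S\|^2-c(S)\le(\|\gamma_S\|+u)^2-c(S)\le(\|\gamma_J\|+u)^2-c(J).
$$

Thus $\|X_J\|\le\|\gamma_J\|+u$. Choose a unit vector $a$ with $a^\top\gamma_J=\|\gamma_J\|$. It follows that $a^\top\varepsilon_J\le u$, an event of probability $\Phi(u)$ by Assumption 2. This proves (6).

On $\{S\neq\emptyset\}$ put $\xi=X_S^\top e_S/(Q\sqrt v)$, and elsewhere let $\xi$ be an independent standard normal variable. Then $\xi\sim\mathcal N(0,1)$ is independent of $X$. On $\{S\ne\emptyset\}$ we have $Q\hat\beta=\beta\gamma_S^\top X_S/Q+\sqrt v\,\xi$, so the Cauchy–Schwarz inequality gives

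$$Q(s\hat\beta-|\beta|)\le s\sqrt v\,\xi-|\beta|W .$$

Condition on $\xi$ and apply (6). The probability in the theorem is at most

$$\mathbb P\big(s\sqrt v\,\xi-|\beta|\xi'>t\sqrt{v+\beta^2}\big)=\bar\Phi(t),$$

where $\xi'$ is another independent standard normal variable.

Finally, $b\mapsto Q(|\hat\beta|-b)-z\sqrt{v+b^2}$ is strictly decreasing on $[0,\infty)$. So $L>|\beta|$ implies $Q(|\hat\beta|-|\beta|)>z\sqrt{v+\beta^2}$. A union bound over the two signs finishes the proof. $\square$

### S.3 Proofs of Theorem 3 and Corollary 1

**Sufficiency.** The increments of $f$ are probabilities, so $f$ is nondecreasing. We use the greedy theorem of Edmonds (1970). Let $f$ be nondecreasing and submodular with $f(\emptyset)=0$, and let $w\in\mathbb R^m$. Assign the increments of $f$ to the positive coordinates of $w$ in decreasing order, and assign zero to the others. The resulting vector maximizes $\langle s,w\rangle$ over

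$$\Big\{s\ge0:\ \sum_{j\in A}s_j\le f(A)\ \text{ for all }A\Big\}.$$

Taking $w_j=x_j^2-\lambda^2$ shows that Lemma 1 applies, with $c(s)=\lambda^2\sum_js_j$.

**Necessity.** Let the rule be conservative. We proceed in four parts.

*Part 1: less significant SNPs are irrelevant.* Fix an initial segment $(j_1,\dots,j_{i-1},l)$ of a list, and let $T$ be the set of remaining SNPs. For $y\in\mathbb R^T$, let $q(y)$ be the inclusion probability of $l$ when this segment is followed by the significant coordinates of $y$ in order.

Give the segment the means $iM,(i-1)M,\dots,M$, and fix $\gamma_T=\theta$. Let the errors be independent, except that $\operatorname{Cov}(\varepsilon_l,\varepsilon_k)=\rho$ for one $k\in T$. As $M\to\infty$, the list begins with the chosen segment, and all inclusion probabilities are functions of $X_T$. The errors of $j_1,\dots,j_{i-1}$ are independent of $X_T$. So (1) gives

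$$
\mathsf B=M\rho\,\mathbb E[\varepsilon_k\,q(\theta+\varepsilon_T)]+O(1)=M\rho\,\frac{\partial}{\partial\theta_k}\mathbb E\,q(\theta+\varepsilon_T)+O(1).
$$

We have $\mathsf B\ge0$ for both signs of $\rho$, so the derivative vanishes for all $k$ and $\theta$. By completeness of the normal location family, $q$ is almost everywhere constant. Every continuation of the list arises on an open set of $y$. Hence the inclusion probability of $l$ depends only on the ordered segment above it.

*Part 2: the order of more significant SNPs is irrelevant.* Take a list of all $m$ SNPs in which $j$ immediately precedes $k$. Let $\Delta_i$ be the inclusion probability of $i$ in this list, minus its value after $j$ and $k$ are exchanged. Set $\gamma_i=b_iM$, where the $b_i>0$ decrease strictly along the list except that $b_j=b_k$.

Let $U$ and $W$ be independent standard normal variables, and for $\delta\in(0,1)$ put

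$$
\varepsilon_j=\sqrt{1-\delta^2}\,U+\delta W,\qquad \varepsilon_k=\sqrt{1-\delta^2}\,U-\delta W. \tag{7}
$$

Let one further error $\varepsilon_l$, if there is one, have correlation $\rho$ with $W$, and let all other correlations be zero. As $M\to\infty$, only the two lists occur, according to the sign of $W$. By (1) and (4),

$$
\mathsf B=M\phi(0)\{b_j\delta(\Delta_j-\Delta_k)+b_l\rho\Delta_l\}+O(1).
$$

The expression in braces must be nonnegative. Taking $\rho=\pm1/2$ and letting $\delta\to0$ gives $\Delta_l=0$. Taking $\rho=0$ gives $\Delta_j\ge\Delta_k$.

Adjacent exchanges generate all permutations. The inclusion probability of a significant SNP $l$ is therefore a function $\varphi(l\mid A)$ of the set $A$ of SNPs above it. Define

$$d_{jk}(A)=\varphi(j\mid A)-\varphi(j\mid A+k).$$

The inequality $\Delta_j\ge\Delta_k$ says that

$$
d_{jk}(A)+d_{kj}(A)\ge0. \tag{8}
$$

*Part 3: displacement is symmetric.* Fix $j\ne k$. For $A\subset T=V\setminus\{j,k\}$, let $F(A)=d_{jk}(A)-d_{kj}(A)$. We show that $F\equiv0$.

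Take $\varepsilon_j=\varepsilon_k=U$, and $\varepsilon_i=\rho_iU+\sqrt{1-\rho_i^2}\,\xi_i$ for $i\in T$. Here $0\le\rho_i<1$, and $U$ and the $\xi_i$ are independent standard normal variables. Let

$$\gamma_j=t+t^2,\qquad\gamma_k=t,\qquad\gamma_T=0,\qquad t\ne0 .$$

This $\Sigma$ is singular, but ties in the ranking and at the cutoff have probability zero. So $\mathsf N\ge0$ still holds, by approximation with positive definite correlation matrices and dominated convergence.

Note that $X_j>X_k$ always. Let $t\to0$ from either side. Almost surely on $\{|U|>\lambda\}$, the SNPs $j$ and $k$ are eventually adjacent in the list and preceded by $A=\{i\in T:|\varepsilon_i|>|U|\}$.

- If $U>\lambda$, then $j$ comes first and $\pi_j+\pi_k=\varphi(j\mid A)+\varphi(k\mid A+j)$.
- If $U<-\lambda$, then $k$ comes first and $\pi_j+\pi_k=\varphi(k\mid A)+\varphi(j\mid A+k)$.

These two sums differ by $F(A)$. By dominated convergence and the symmetry $\varepsilon\mapsto-\varepsilon$,

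$$\mathsf N/t\longrightarrow\mathbb E[UF(A);U>\lambda].$$

Since $\mathsf N\ge0$ for both signs of $t$, the limit is zero.

Given $U=u>\lambda$, the events $\{i\in A\}$ are independent. Their probabilities are $\bar\Phi(a_iu)+\bar\Phi(u/a_i)$, where $a_i=\sqrt{(1-\rho_i)/(1+\rho_i)}\in(0,1]$. Put $h_a(u)=1-2\bar\Phi(au)-2\bar\Phi(u/a)$, and take the Fourier–Walsh expansion $F(A)=\sum_{C\subset T}\hat F(C)(-1)^{|A\cap C|}$. We obtain

$$
\sum_{C\subset T}\hat F(C)\int_\lambda^\infty u\,\phi(u)\prod_{i\in C}h_{a_i}(u)\,du=0\qquad\text{for all }(a_i)\in(0,1]^T. \tag{9}
$$

For each $u$ we have $h_a(u)\to0$ as $a\to0$. Moreover, $h_a$ is increasing in $u$, and $h_a(\lambda)=2\phi(0)\lambda a+o(a)$. So we can fix $a$ such that $h_a>0$ on $[\lambda,\infty)$.

Suppose $F\not\equiv0$, and choose an inclusion-minimal $C$ with $\hat F(C)\ne0$. Set $a_i=a$ on $C$ and let $a_i\to0$ off $C$. Only the term indexed by $C$ survives in (9), and it is nonzero. This contradiction proves that $d_{jk}=d_{kj}$.

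*Part 4: conclusion.* Define

$$f(\{j_1,\dots,j_n\})=\sum_{i=1}^n\varphi(j_i\mid\{j_1,\dots,j_{i-1}\}).$$

By Part 3 this sum is unchanged by adjacent exchanges, so $f$ is well defined and (3) holds. By (8) and Part 3, $d_{jk}\ge0$, which is submodularity. For a deterministic rule the increments are 0 or 1. Then $f$ is a matroid rank function and (3) is its greedy algorithm. $\square$

**Proof of Corollary 1.** The hypotheses give $f(\{j\})=1$ for all $j$, and $f(\{j,k\})=1$ for linked $j,k$. If $f(A)=1$ and $k\notin A$ is linked to some $j\in A$, submodularity gives

$$f(A+k)-f(A)\le f(\{j,k\})-f(\{j\})=0 .$$

By induction every connected component has rank one. The greedy algorithm returns an independent set of the matroid, which meets a set of rank one at most once. $\square$

### S.4 Proof of Theorem 4

**(i)** On a disjoint union of cliques, clumping keeps the top significant SNP of each clique. This is a matroid greedy algorithm, so Theorem 3 applies.

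Any other graph contains a vertex $j$ linked to two vertices $k$ and $l$ that are not linked to each other. Set $\Sigma_{jk}=1-2\delta^2$. Give every other pair the correlation $r+\kappa\delta$ if it is linked in $H$, and $r-\kappa\delta$ if not.

To check that this is a correlation matrix, change coordinates from $(\varepsilon_j,\varepsilon_k)$ to $(U,W)$ by (7). Then $U$ and $W$ are uncorrelated with unit variances. For $i\ne j,k$ we have $\operatorname{Cov}(\varepsilon_i,W)\in\{0,\pm\kappa\}$, and in particular $\operatorname{Cov}(\varepsilon_l,W)=\kappa$. All correlations among $U$ and these $\varepsilon_i$ tend to $r$ as $\delta\to0$. Hence, for a small fixed $\kappa>0$ and all small $\delta$, the matrix $\Sigma$ is positive definite with LD graph $H$.

Let $\delta=1/M$. Set $\gamma_i=M\Sigma_{ij}$ for $i\in\{j,k,l\}$ and $\gamma_i=0$ otherwise, so that

$$\gamma_j=M,\qquad\gamma_k=M-2\delta,\qquad\gamma_l=rM+\kappa .$$

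As $M\to\infty$, the SNPs $j$ and $k$ head the list and $l$ is third. Also $X_j-X_k=2\delta(1+W)$. Of these three SNPs, clumping keeps only $j$ if $W>-1$, and keeps $k$ and $l$ if $W<-1$. By (1) and (4),

$$
\mathsf B=\phi(1)(\gamma_j\delta+\gamma_k\delta-\gamma_l\kappa)+O(1)=-\kappa r\phi(1)M+O(1)<0 .
$$

**(ii)** When $m=3$, the preceding example has $\gamma$ proportional to column $j$ of $\Sigma$.

For sign reversal, use the same three-SNP matrix with $\gamma_j=0$, $\gamma_k=-\sqrt\delta$ and $\gamma_l=t$. Let $\delta\to0$. Then $X_j>X_k$ with probability tending to one, so in the limit $k$ outranks $j$ exactly when $U<0$. The SNP $l$ is kept when it is significant and either heads the list or is preceded by $k$ at the head. Hence $\mathsf N\to tG(t)$, where

$$
G(t)=\mathbb E\big[X_l;\ |X_l|>\max(\lambda,|U|)\big]+\mathbb E\big[X_l;\ \lambda<|X_l|<|U|,\ U<0\big].
$$

Here $X_l=t+\varepsilon_l$ and $\operatorname{Corr}(\varepsilon_l,U)=r$. At $t=0$ the first term vanishes by symmetry. The second is negative, because for $y>0>u$ the density of $(\varepsilon_l,U)$ is larger at $(-y,u)$ than at $(y,u)$. Since $G$ is continuous, $\mathsf N<0$ for some small $t>0$ and all sufficiently small $\delta$.

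For the last claim, take $\Sigma_{12}=\Sigma_{13}=\rho=0.7$ and $\Sigma_{23}=0$. This matrix is positive definite because $2\rho^2<1$. Let all three means equal $M\to\infty$, and put $W_i=\varepsilon_1-\varepsilon_i$. Clumping returns $\{1\}$ if $W_2,W_3>0$, and $\{2,3\}$ otherwise. With $\zeta=\varepsilon_1-\varepsilon_2-\varepsilon_3$,

$$\mathsf B=M\,\mathbb E[\zeta;\ W_2>0,\ W_3>0]+O(1).$$

Now $\operatorname{Cov}(\zeta,W_i)=2-3\rho<0$ for $i=2,3$. By symmetry, $\mathbb E[\zeta\mid W_2,W_3]$ is a negative multiple of $W_2+W_3$. So $\mathsf B<0$ for large $M$.

**(iii) Upper bound.** If all $|\gamma_j|\le\lambda$, then $|\gamma_jX_j|\le X_j^2$ on $S$, and $|\mathsf R|\le1$. Otherwise some SNP is significant with probability at least $1/2$, so $\mathbb E|S|\ge1/2$. Put $y=2\log(2m)$. The bound $\mathbb P(\varepsilon_j^2>u)\le e^{-u/2}$ gives

$$
\mathbb E\sum_{j\in S}\varepsilon_j^2\le y\,\mathbb E|S|+2me^{-y/2}\le(y+2)\,\mathbb E|S|\le(y+2)\,\mathsf D/\lambda^2 .
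$$

By the Cauchy–Schwarz inequality, $|\mathsf B|\le\mathsf D\sqrt{y+2}/\lambda$. Since $y+2=2\log(2em)$, the bound follows.

**Lower bound.** Fix $a\in(r,\sqrt r)$. For $i\ge2$ let $\varepsilon_i=a\varepsilon_1+\sqrt{1-a^2}\,\xi_i$, with independent standard normal $\xi_i$. The LD graph is a star centered at SNP 1. Put

$$s=\sqrt{2(1-a)},\qquad U=(\varepsilon_2-\varepsilon_1)/s,\qquad\kappa=as/2 .$$

Then $U\sim\mathcal N(0,1)$ and $\operatorname{Cov}(\varepsilon_i,U)=-\kappa$ for $i\ge3$. With $u=\sqrt{\log m}$ and $\theta\in[-1,1]$, take

$$\gamma_1=u^2,\qquad\gamma_2=u^2-su,\qquad\gamma_i=\kappa u+\theta\quad(i\ge3).$$

The event $\max_i|\varepsilon_i|>u^2/4$ has probability at most $me^{-u^4/32}$. This is smaller than any power of $m$, so the event contributes $o(1)$ to $\mathsf N$ and $\mathsf D$. Outside it, for large $m$, SNPs 1 and 2 head the list with positive scores, and $X_2-X_1=s(U-u)$. If $U<u$, clumping keeps only SNP 1. If $U>u$, it keeps every significant SNP except SNP 1.

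For $i\ge3$ we can write

$$X_i=\theta-\kappa(U-u)+\sqrt{1-\kappa^2}\,\zeta_i,$$

with $\zeta_i\sim\mathcal N(0,1)$ independent of $U$. Given $U>u$, the excess $U-u$ tends to zero in $L^2$. So the conditional law of $X_i$ converges, together with its first two moments, to that of $X^*\sim\mathcal N(\theta,1-\kappa^2)$.

SNPs 1 and 2 contribute $O(u^4)$ to $\mathsf N$ and $\mathsf D$. This is negligible compared with $(m-2)\bar\Phi(u)\asymp\sqrt m/u$. Therefore

$$
\frac{\mathsf R}{\sqrt{\log m}}\longrightarrow\kappa\,\frac{\mathbb E[X^*;\,|X^*|>\lambda]}{\mathbb E[X^{*2};\,|X^*|>\lambda]} .
$$

The limit is positive at $\theta=1$ and negative at $\theta=-1$. For each $m$, $\mathsf R$ is continuous in $\theta$, so it takes every intermediate value. $\square$

### S.5 Proof of Theorem 5

Sufficiency is Theorem 1. For necessity, let $g_j(x)=x_j1\{j\in S(x)\}$, and let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. Differentiating this density gives

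$$\mathsf B=\operatorname{tr}\{\Sigma\,\nabla(g*\phi_\Sigma)(\gamma)\}.$$

Replace $\Sigma$ by $t\Sigma$, divide by $t$, and let $t\to0$. This shows that $\operatorname{tr}(\Sigma\nabla g)\ge0$ in the sense of distributions. Letting $\Sigma\to aa^\top$ gives $a^\top(\nabla g)a\ge0$ for all $a\in\mathbb R^m$. Mollifications of $g$ are therefore monotone, and so $g$ is monotone on its set of Lebesgue points.

We now work on the open positive orthant. At each point that is not a Lebesgue point, redefine $S$ to be a value that it takes along a sequence of Lebesgue points converging there. This changes $S$ on a null set. By passage to the limit, $g$ is now monotone on the whole orthant.

For $w\in(0,\infty)^m$, let $s(w)$ be the indicator vector of $S(\sqrt w)$, with square roots taken coordinatewise. By (5),

$$\langle s(w)-s(w'),w-w'\rangle\ge-2\|\sqrt w-\sqrt{w'}\|^2 .$$

Fix $w$ and $w'$, and apply this to consecutive points $w_i=w'+(i/n)(w-w')$. We get

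$$\langle s(w_{i+1})-s(w_i),w-w'\rangle\ge-C/n,$$

where $C$ depends only on $w$ and $w'$. The left side lies in a finite set that does not depend on $n$, so it is nonnegative once $n$ is large. Summing over $i$ gives $\langle s(w)-s(w'),w-w'\rangle\ge0$.

The theorem of Saks and Yu (2005) states that if a map $s$ from a convex subset of $\mathbb R^m$ to a finite subset of $\mathbb R^m$ satisfies this inequality, then there is a function $c$ on its range such that $s(w)$ maximizes $\langle s',w\rangle-c(s')$ over that range for every $w$. With $w_j=x_j^2$, this is (2). $\square$

### S.6 Proofs of Propositions 1 and 2

**Proposition 1.** Given $X_1=x$, an instrument is kept with probability $\omega(x)q(x)$, where $q=2-\omega$. The expected numerator and denominator per locus are $\beta\mathsf N'$ and $\mathsf D'$, with

$$\mathsf N'=\gamma\,\mathbb E[q\,\mathcal T\omega],\qquad\mathsf D'=\mathbb E[q\,\mathcal T^2\omega].$$

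Stein's identity gives $\mathbb E[\mathcal Th]=\gamma\,\mathbb E[h]$, and the product rule gives $q\,\mathcal Th=\mathcal T(qh)+q'h$. Taking $h=\omega$ yields the formula for $\mathsf N'$. Taking $h=\mathcal T\omega$ yields

$$\mathsf N'-\mathsf D'=\mathbb E[\omega'\,\mathcal T\omega]=\gamma\,\mathbb E[\omega\omega']+\mathbb E[\omega\omega''].$$

At $\gamma=\lambda=4.06$ and $\eta=0.5$, the second summand of $\omega$ has mean below $10^{-12}$. Neither it nor its derivatives affect the digits shown. Dropping it, Gaussian integration gives

$$
\mathbb E[\omega(2-\omega)]=\frac34-\frac1{2\pi}\arcsin\frac1{1+\eta^2}\approx0.6024,\qquad
\mathbb E[\omega\omega']=\frac1{2\sqrt{2\pi(1+\eta^2)}}\approx0.1784,
$$

$$
\mathbb E[\omega\omega'']=-\frac1{2\pi\eta(1+\eta^2)\sqrt{2+\eta^2}}\approx-0.1698 .
$$

Hence $\mathsf N'\approx9.206$ and $\mathsf D'\approx8.651$. $\square$

**Proposition 2.** Let $h(x)=\mathbb E[\tilde\gamma_j1\{j\in S\}\mid X=x]$, which depends on neither $\gamma$ nor $\Sigma$. Fix $\Sigma$ and write $\gamma=\Sigma\theta$. The hypothesis becomes

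$$
\int h(x)\phi_\Sigma(x)e^{\theta^\top x}\,dx=(\Sigma\theta)_j\int\pi_j(x)\phi_\Sigma(x)e^{\theta^\top x}\,dx\qquad\text{for all }\theta\in\mathbb R^m .
$$

Both sides extend to entire functions of $\theta$. Uniqueness of Fourier transforms gives $h\phi_\Sigma=-\sum_k\Sigma_{jk}\,\partial_k(\pi_j\phi_\Sigma)$ in the sense of distributions. Equivalently,

$$h=x_j\pi_j-\sum_k\Sigma_{jk}\,\partial_k\pi_j .$$

For each $k\neq j$, the entry $\Sigma_{jk}$ can be varied alone within the open set while $h$ stays fixed. Hence $\partial_k\pi_j=0$ for all $k\ne j$. $\square$
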